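# Stable Dimensionality Reduction with Point-Distribution Distances: Distortion $k^{1/4}$ at One Scale, Nearly $\sqrt k$ at All Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ting proposed reducing dimension while keeping only the similarity between each point and each of $k$ distributions. We ask when this allows a target dimension that depends on $k$ alone. We measure Gaussian similarity on a logarithmic scale, where it becomes a distance, and require the embedding to be Lipschitz. In the worst case over datasets and bandwidths, the least possible distortion is $\Theta(k^{1/4})$ for distances in a range of constant ratio. For an unrestricted range it lies between $\Omega(\sqrt k/\log k)$ and $\sqrt k$. The upper bounds hold at every bandwidth and every query point, in dimension polynomial in $k$. Below the lower bounds, some $n$-point datasets need dimension $(\log n)/k^{O(1)}$, which for fixed $k$ is the cost of preserving all pairwise distances. The lower bounds use small bandwidths, $0\le h\le 1/(16k\ln n)$ at unit resolution. At bandwidth zero they hold even if the Lipschitz condition is imposed only between a point and its nearest neighbor in each class.

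## 1. Introduction

The cost of dimensionality reduction depends on what has to survive it. Keeping all distances among $n$ points within a constant factor takes $\Theta(\log n)$ dimensions in the worst case (Johnson & Lindenstrauss, 1984). Classification appears to need much less, since it only compares a point with $k$ classes.

Zhang & Ting (2026) turned this observation into a design principle. Their method, Ψ-DR, places one anchor for each distribution and positions every point according to its kernel similarities to the distributions. Their analysis bounds the error relative to an ideal configuration in $\mathbb R^p$, which is assumed to reproduce the target distances exactly. Whether a faithful low-dimensional configuration exists is left open. This leads to the question studied here: *how accurately can a stable embedding preserve the relation between points and $k$ distributions, if its dimension may not grow with the data?*

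Two simple cases frame the answer. If the distributions are point masses, terminal embeddings preserve all point-distribution distances within $1+\varepsilon$ in $O(\varepsilon^{-2}\log k)$ dimensions (Narayanan & Nelson, 2019). For arbitrary distributions, listing the $k$ distances gives a $\sqrt k$-Lipschitz map into $\mathbb R^k$. We show that for arbitrary distributions a polynomial loss in $k$ is unavoidable, and that its exponent depends on the range of distances.

Suppose distances between $1$ and $\Delta$ are to be preserved, and put
$$L=\min\{k,\lfloor\log_2(2\Delta)\rfloor\}.$$
For the logarithmic form of Gaussian similarity defined in Section 3, our contributions are:

1. Constructing a Lipschitz embedding with distortion $O((kL)^{1/4})$ and dimension $O(k^2L\log 2k)$, for any compactly supported distributions and any bandwidth.

2. Proving that, at small bandwidth, distortion below a constant times $\max\{k^{1/4},\sqrt L/\log 2L\}$ can force a Lipschitz embedding to use $(\log n)/k^{O(1)}$ dimensions. The two bounds match up to a constant for bounded $\Delta$, and up to a logarithm for $\Delta\ge2^k$. A gap remains for intermediate ranges.

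3. Extending the lower bound at bandwidth zero to maps that are controlled only on nearest-neighbor pairs. We also show that $\Theta(k^{1/4})$ is the optimal Lipschitz constant of an encoder of bounded dimension from which $k$ bounded Lipschitz scores can be stably read to a fixed accuracy.

## 2. Related Work

We group earlier guarantees by the distances they preserve: all pairs, distances to terminals, and local distances.

For all pairs, the Johnson–Lindenstrauss dimension is optimal in a wide range of parameters (Larsen & Nelson, 2017), and Jain (2026) settled the full range. Random projections also preserve kernel sums at a fixed query (Backurs et al., 2024) and the maximum of a kernel density estimate (Lee et al., 2021).

Terminal embeddings preserve the distances from every point to a finite set $T$ (Elkin et al., 2017; Mahabadi et al., 2018), and $O(\varepsilon^{-2}\log|T|)$ dimensions suffice (Narayanan & Nelson, 2019). This is the closest positive result. Applied to the union of the classes, it gives a dimension of order $\log n$. The extension to polygonal curves by Munteanu et al. (2026) also depends on the number of vertices. Chakarov et al. (2026) embed a union of $k$ Euclidean metric spaces with distortion depending only on $k$, but do not restrict the dimension.

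The closest negative result is due to Schechtman & Shraibman (2009). They show that keeping a few nearest-neighbor distances per point with small distortion can be as hard as keeping all distances. See also Jain & Tu (2026) and Snoeck et al. (2026). These works concern prescribed pairs of individual points. In our problem there are only $k$ sets to stay away from, and the distortion may be large. To our knowledge, no upper bound $o(\sqrt k)$ and no lower bound growing with $k$ was known for it.

Several of our tools are borrowed:

- The smoothing step is due to Lasry & Lions (1986).
- Inequality (6) below is a sampled form of the metric cotype inequality for Hilbert space (Mendel & Naor, 2008).
- Realizing the square root of a badly embeddable metric as distances between orbits follows Andoni et al. (2018). Our version is modeled on quotients of cubes (Khot & Naor, 2006) and homology covers (Arzhantseva et al., 2012).
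- Using concentration to make a map nearly invariant goes back to Gromov & Milman (1983).
- Inequality (10) is a standard square-function estimate (cf. Dorronsoro, 1985).

## 3. Problem Formulation

Let $\nu_1,\dots,\nu_k$ be compactly supported probability measures on $\mathbb R^d$. For a bandwidth $h>0$, the Gaussian point-distribution similarity and the associated **point-distribution distance** are
$$\sigma(x,\nu_c)=\mathbb E_{y\sim\nu_c}e^{-|x-y|^2/h},\qquad \rho_c(x)=\sqrt{-h\ln\sigma(x,\nu_c)}.$$
For $h=0$ we use the limit $\rho_c(x)=\operatorname{dist}(x,\operatorname{supp}\nu_c)$. Zhang and Ting convert similarity to distance by $\sqrt{2(1-\sigma)}$. We take logarithms because at small bandwidth most similarities are exponentially small, and an additive guarantee does not distinguish them.

A single anchor point cannot represent a general distribution. For $h=0$ and supports $\{0\},\{0,1\},\{1\}$, preserving the zero distances would force all three anchors to coincide. We therefore allow anchor *sets*. Our lower bounds cover single anchors as a special case.

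*Problem* 3.1 (Stable reduction). Given $D\ge1$ and $\Delta\in[1,\infty]$, find a $D$-Lipschitz map $f:\mathbb R^d\to\mathbb R^p$ and nonempty sets $Z_1,\dots,Z_k\subset\mathbb R^p$ such that, for all $x\in\mathbb R^d$ and all $c$,
$$\operatorname{dist}(f(x),Z_c)\le D\rho_c(x),\tag{1}$$
$$\operatorname{dist}(f(x),Z_c)\ge\min\{\rho_c(x),\Delta\}\quad\text{if }\rho_c(x)\ge1.\tag{2}$$

We call $D$ the distortion. The unit of length is the finest resolution of interest.

The Lipschitz condition involves all pairs of points. The next problem drops it and keeps only the pairs that realize point-to-class distances.

*Problem* 3.2 (Neighbor-preserving reduction). Given a finite set $X\subset\mathbb R^d$ partitioned into nonempty classes $C_1,\dots,C_k$, find $f:X\to\mathbb R^p$ such that, for all $c$, $x\in X$ and $y\in C_c$,
$$|f(x)-f(y)|\le D|x-y|\quad\text{if }|x-y|=\operatorname{dist}(x,C_c),\tag{3}$$
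$$|f(x)-f(y)|\ge\min\{\operatorname{dist}(x,C_c),\Delta\}\quad\text{if }\operatorname{dist}(x,C_c)\ge1.\tag{4}$$

A solution of Problem 3.1 with $h=0$ and $\nu_c$ uniform on $C_c$ also solves Problem 3.2.

## 4. Problem Decomposition and Solution Strategy

We first write $\rho_c$ as the distance to a set $S_c$ in one extra dimension. This removes the bandwidth from the problem. We then treat each dyadic scale separately.

**Encoding Points as Distributions**

At one scale, the distances can be replaced by smooth functions $g=(g_1,\dots,g_k)$ with bounded gradients and Hessians. The map $g$ can have Lipschitz constant of order $\sqrt k$, because the $k$ gradients may be parallel.

To avoid this, we represent $x$ by a Gaussian distribution centered at $g(x)$ and stretched in the directions in which $g$ moves quickly. With $J(x)$ the Jacobian of $g$ and $\lambda>0$, let
$$\Phi(x)=\sqrt{\text{density of }\mathcal N\big(g(x),\,I+\lambda J(x)J(x)^\top\big)}\ \in L_2(\mathbb R^k).\tag{5}$$
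Moving the mean contributes $O(1/\lambda)$ to the squared Lipschitz constant, and moving the covariance contributes $O(\lambda k)$. Balancing the two gives the exponent $1/4$.

**Algorithm 1** Stable point-distribution reduction

**Require:** Distributions $\nu_1,\dots,\nu_k$, bandwidth $h$, range $\Delta$.
**Ensure:** Embedding $f$ and anchor sets $Z_c$.

1. Form the sets $S_c\subset\mathbb R^{d+1}$ of Lemma 5.1.
2. If $L=k$, set $f(x)=(\operatorname{dist}(x,S_c))_{c\le k}$ and go to step 6.
3. For $t=1,2,4,\dots,2^{L-1}$, smooth and truncate the distances to the sets $S_c/t$. Form $\Phi_t$ by (5) with $\lambda=\sqrt{L/k}$.
4. Choose a Lipschitz map $\psi$ that compresses the resulting family of Gaussians into finitely many coordinates.
5. Set $f(x)=6\,\big(t\,\psi(\Phi_t(x/t))\big)_t$.
6. **Return** $x\mapsto f(x,0)$ and $Z_c=f(S_c)$.

**Dimension Analysis:** A Gaussian on $\mathbb R^k$ has $O(k^2)$ parameters, whatever the size and dimension of the data. Step 4 therefore needs only $O(k^2\log 2k)$ coordinates per scale. Appendix F specifies steps 3 and 4. We make no claim about running time.

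## 5. Theoretical Analysis

Two lemmas support the upper bound and two support the lower bound. Table 1 lists the results. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

*Table 1.* Overview of the results.

| Result | Description | Reference |
|---|---|---|
| Lifting | $\rho_c$ is the distance to a set. | Lem. 5.1 |
| Gaussian Encoding | Derivative bound for (5). | Lem. 5.2 |
| Hidden Shifts | Lipschitz maps into $\mathbb R^p$ contract some class gaps. | Lem. 5.3 |
| Accumulation | Losses at different scales add up. | Lem. 5.4 |
| Upper Bound | Distortion $O((kL)^{1/4})$ in dimension $\mathrm{poly}(k)$. | Thm. 5.5 |
| Lower Bound | Dimension $(\log n)/k^{O(1)}$ at low distortion and small bandwidth. | Thm. 5.6 |
| Threshold | Exponents $1/4$ and $1/2$. | Cor. 5.7 |
| Accurate Read-out | Encoder constant $\Theta(k^{1/4})$ at fixed accuracy. | Thm. 5.8 |

**Lemma 5.1** (Lifting). *For every $h\ge0$ and every $c$ there is a nonempty set $S_c\subset\mathbb R^{d+1}$ with $\rho_c(x)=\operatorname{dist}((x,0),S_c)$ for all $x$.*

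**Lemma 5.2** (Gaussian Encoding). *If $g$ is smooth, then the map (5) satisfies, for every unit vector $v$,*
$$\|\partial_v\Phi(x)\|^2\le\frac1{4\lambda}+\frac\lambda2\sum_{c=1}^k|\nabla^2g_c(x)\,v|^2.$$

The gradients of $g$ do not appear in this bound. This is the source of the gain over $\sqrt k$.

For the lower bounds we use the following terms. A **test** consists of a finite Euclidean set $V$, nonempty subsets $B_c\subset V$ and radii $s_c\ge1$. A map $F:V\to\mathbb R^p$ **passes** the test if
$$|F(x)-F(y)|\ge s_c/2\quad\text{whenever } y\in B_c,\ x\in V,\ \operatorname{dist}(x,B_c)\ge s_c.$$
The set $V$ has **complexity** at most $\Lambda$ if $\ln|V|\le\Lambda$ and all its nonzero distances lie in $[e^{-\Lambda},e^\Lambda]$.

**Lemma 5.3** (Hidden Shifts). *For all integers $K,p\ge1$ there are a Euclidean set $W$ of complexity $O(pK^{14})$, permutations $\tau_1,\dots,\tau_K$ of $W$, and subsets $A_1,\dots,A_K$ such that:*

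*(i) $|A_b|=|W|/4$ and $\operatorname{dist}(A_b,\tau_bA_b)\ge1$ for every $b$;*

*(ii) every $D$-Lipschitz map $F:W\to\mathbb R^p$ satisfies, for independent uniform $b$ and $w$,*
$$\big(\mathbb E_{b,w}|F(\tau_bw)-F(w)|^2\big)^{1/2}\le17DK^{-1/4}.$$

*In particular, if $F$ passes the test with sets $A_b$ and radii $1$, then $D\ge K^{1/4}/68$.*

The identity map passes this test with $D=1$, so the loss is caused entirely by the bound on the dimension. The set $W$ is a union of high-dimensional fibers over a discrete torus. A Lipschitz map into $\mathbb R^p$ is nearly constant on each fiber, and so must obey a Fourier inequality on the torus.

**Lemma 5.4** (Accumulation). *For all integers $L,p\ge1$ there is a test of complexity at most $p(2L)^{O(1)}$, with $L$ sets and radii $1,2,\dots,2^{L-1}$, such that every map into $\mathbb R^p$ that passes it has Lipschitz constant $\gtrsim\sqrt L/\ln(2L)$.*

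Here each scale uses just one class. The position of a point in a common base space selects which of many hidden shifts that class must detect. The map cannot detect them all at once, so it must vary along the base at every scale.

**Theorem 5.5** (Upper Bound). *For every $d$, $h\ge0$, $\Delta\in[1,\infty]$ and compactly supported $\nu_1,\dots,\nu_k$, Problem 3.1 has a solution with*
$$D\lesssim(kL)^{1/4},\qquad p\lesssim k^2L\ln(2k).$$
*It also has a solution with $D=\sqrt k$ and $p=k$. The same bounds hold for Problem 3.2.*

Polynomial dimension is necessary in Problem 3.1 at any distortion. Take $h=0$ and let $\nu_c$ have support $\{x\in\mathbb R^k:|x|=\sqrt k,\ x_c\le-1\}$. For each $x$ on this sphere, one of $\pm x$ lies in some support and the other is at distance at least $2$ from that support. Hence $f(x)\ne f(-x)$, and the Borsuk–Ulam theorem gives $p\ge k$.

**Theorem 5.6** (Lower Bound). *There are absolute constants $\alpha,\beta>0$ with the following property. Suppose*
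$$1\le D\le\alpha\max\Big\{k^{1/4},\ \frac{\sqrt L}{\ln(2L)}\Big\}.$$
*Then for every $p\ge1$ there is a dataset of $n$ points in $k$ classes, with $\ln n\le p(2k)^\beta$, such that:*

*(a) Problem 3.2 has no solution in $\mathbb R^p$;*

*(b) Problem 3.1, with $\nu_c$ uniform on $C_c$, has no solution in $\mathbb R^p$ for any bandwidth $0\le h\le1/(16k\ln n)$.*

Thus, for each fixed $D$, there are arbitrarily large datasets with only $O(D^4)$ classes that need $\Omega(\log n)$ dimensions. Up to a factor depending on $D$, that many dimensions would preserve every pairwise distance.

For either problem, let $D^*(k,\Delta)$ be the infimum of the $D\ge1$ for which one finite dimension $p$ suffices for all instances. For Problem 3.1 the instances include all bandwidths. The two theorems immediately give the following.

**Corollary 5.7** (Threshold). *For both problems,*
$$\max\Big\{k^{1/4},\frac{\sqrt L}{\ln(2L)}\Big\}\lesssim D^*(k,\Delta)\lesssim(kL)^{1/4}.$$
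*In particular:*

- *$D^*=\Theta(k^{1/4})$ if $\Delta=O(1)$;*
- *$D^*=k^{1/4+o(1)}$ if $\ln\Delta\le k^{o(1)}$;*
- *$\sqrt k/\ln(2k)\lesssim D^*\le\sqrt k$ if $\Delta\ge2^k$.*

The factor $k^{1/4}$ need not appear as an error in the recovered distances. If general stable decoders are allowed, it can be moved entirely into the sensitivity of the encoder.

**Theorem 5.8** (Accurate Read-out). *Let $g_1,\dots,g_k:\mathbb R^d\to[0,1]$ be $1$-Lipschitz, for example $g_c=\min\{\rho_c,1\}$, and let $1/\varepsilon\ge4$ be an integer. There are $f:\mathbb R^d\to\mathbb R^p$ and $1$-Lipschitz functions $\vartheta_c:\mathbb R^p\to\mathbb R$ with*
$$\sup_{x,c}|\vartheta_c(f(x))-g_c(x)|\le\varepsilon,\qquad p\le(k/\varepsilon)^{O(1)},\qquad\operatorname{Lip}(f)\lesssim\Big(\frac k\varepsilon\ln\frac1\varepsilon\Big)^{1/4}.$$
*Conversely, for every $p$ there are $k$ distributions for which, with $h=0$ and $g_c=\min\{\rho_c,1\}$, any such representation in $\mathbb R^p$ with error at most $1/4$ has $\operatorname{Lip}(f)\ge k^{1/4}/68$.*

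## 6. Conclusion

Point-distribution distances can be stably preserved in a dimension independent of the data, but the worst-case distortion is polynomial in the number of distributions. At one scale the optimal order is $k^{1/4}$, attained by representing each point as a Gaussian. Over all scales, the plain list of $k$ distances is optimal up to a logarithm. Below our lower bounds, for fixed $k$ and small bandwidth, this invariant can require the same order of dimension as all pairwise distances.

## A. Notations and Standard Results Used

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. Unless stated otherwise, variables ranging over finite sets are uniform and independent, and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. We use four published results.

**Johnson & Lindenstrauss (1984).** Every finite subset $E$ of a Hilbert space has a map $\psi$ into $\mathbb R^{O(\ln 2|E|)}$ with $|a-b|\le|\psi(a)-\psi(b)|\le2|a-b|$.

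**Kirszbraun (1934).** A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

**Lasry & Lions (1986); see also Attouch & Azé (1993).** If $\varphi$ is a bounded Lipschitz function on a Hilbert space and $r>0$, then
$$\varphi_r(x)=\sup_z\inf_y\Big[\varphi(y)+\frac{|z-y|^2}{4r}-\frac{|z-x|^2}{2r}\Big]$$
is differentiable and its gradient is $(1/r)$-Lipschitz.

**McDiarmid (1989).** Suppose a function of $N$ independent variables changes by at most $1$ when one variable changes. Then each of its two tails at distance $t$ from the mean has probability at most $e^{-2t^2/N}$.

## B. Proof of Lemma 5.1

For $h=0$ take $S_c=\operatorname{supp}\nu_c\times\{0\}$. For $h>0$, the Gibbs variational formula gives
$$\rho_c(x)^2=\min_{\nu'}\big\{\mathbb E_{y\sim\nu'}|x-y|^2+h\,\mathrm{KL}(\nu'\|\nu_c)\big\},$$
where $\nu'$ ranges over probability measures of finite divergence from $\nu_c$. If $\nu'$ has mean $m'$ and total variance $v'$, then $\mathbb E_{\nu'}|x-y|^2=|x-m'|^2+v'$. So we may take $S_c$ to be the set of all points $\big(m',\sqrt{v'+h\,\mathrm{KL}(\nu'\|\nu_c)}\big)$. ∎

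## C. Proof of Lemma 5.2

Along a smooth path of Gaussian densities $q$ with mean $\mu$ and covariance $\Sigma$, the Fisher information formula reads
$$\|(\sqrt q)'\|_{L_2}^2=\tfrac14\,\mu'^\top\Sigma^{-1}\mu'+\tfrac18\,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}\|_F^2.\tag{$*$}$$
Differentiate in the direction $v$, with $\Sigma=I+\lambda JJ^\top$. Then $\mu'=Jv$ and $\Sigma'=\lambda(J'J^\top+JJ'^\top)$, where row $c$ of $J'$ is $(\nabla^2g_c\,v)^\top$.

Since $\Sigma\succeq\lambda JJ^\top$ and $\Sigma\succeq I$, we have $\|\Sigma^{-1/2}J\|_{\rm op}\le\lambda^{-1/2}$ and $\|\Sigma^{-1/2}\|_{\rm op}\le1$. Hence $\mu'^\top\Sigma^{-1}\mu'\le1/\lambda$, and
$$\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}\|_F\le2\lambda\|\Sigma^{-1/2}J'\|_F\|\Sigma^{-1/2}J\|_{\rm op}\le2\sqrt\lambda\,\|J'\|_F.$$
Substituting in $(*)$ proves the lemma. ∎

## D. Proof of Lemma 5.3

Let $M=4\lceil\sqrt K\rceil$, so that $4\sqrt K\le M\le8\sqrt K$. Let $R=2000K^3$.

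**Step 1: an inequality on the torus.** We claim that there are $\zeta^1,\dots,\zeta^R\in\{-1,0,1\}^K$ such that every $\bar F:\mathbb Z_M^K\to\mathbb R^p$ satisfies
$$\mathbb E_{b,g}\big|\bar F(g+\tfrac M2e_b)-\bar F(g)\big|^2\le128\,\mathbb E_{j,g}|\bar F(g+\zeta^j)-\bar F(g)|^2.\tag{6}$$

By Parseval's identity it suffices to compare the multipliers at each frequency $\xi\in\mathbb Z_M^K$. If $\xi$ has $o$ odd coordinates, the multiplier on the left is $4o/K$. We may assume $o\ge1$.

Let $\zeta$ have independent coordinates, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. Put $Y=|e^{2\pi i\langle\xi,\zeta\rangle/M}-1|^2\in[0,4]$. For $\xi_b\ne0$ we have $\sin^2(\pi\xi_b/M)\ge4/M^2\ge1/(16K)$. Therefore
$$\mathbb EY=2-2\prod_b\cos^2(\pi\xi_b/M)\ge2\big(1-e^{-o/(16K)}\big)\ge\frac o{16K}.$$
By the Chernoff bound, the average of $R$ independent copies of $Y$ is below $\mathbb EY/2$ with probability at most $e^{-R/(512K)}<e^{-3K^2}$. There are $M^K\le e^{3K^2}$ frequencies. So for some sample the average is at least $o/(32K)$ at every frequency, which proves (6).

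**Step 2: the set $W$.** Put $\zeta^{R+b}=e_b$ for $b\le K$. Let $\Omega=\mathbb Z_M^{R+K}$, and define the surjective homomorphism
$$\Pi:\Omega\to\mathbb Z_M^K,\qquad\Pi(z)=\sum_jz_j\zeta^j.$$
Let $\delta(z,z')$ be the sum of the cyclic distances between the coordinates of $z$ and $z'$. Its maximum is $H=(R+K)M/2\lesssim K^{7/2}$. Since the entries of each $\zeta^j$ lie in $\{-1,0,1\}$, the value $\delta(z,z')$ is at least the cyclic distance between $\Pi(z)_b$ and $\Pi(z')_b$, for every $b$.

Let $N=3pH^3$ and define
$$W=\{(w^1,\dots,w^N)\in\Omega^N:\Pi(w^1)=\dots=\Pi(w^N)\},$$
$$|w-w'|^2=\frac1{N\sqrt K}\sum_{i=1}^N\delta(w^i,w'^i).$$
The even cycle $\mathbb Z_M$ embeds isometrically in the Hamming cube $\{0,1\}^{M/2}$. Thus $W$ is a rescaled subset of $\{0,1\}^{NH}$ with the Euclidean metric. Its complexity is $O(NH)=O(pK^{14})$.

Write $\Pi(w)$ for the common value of the $\Pi(w^i)$. It is uniform when $w$ is uniform. Let $\tau_b$ add $M/2$ to coordinate $R+b$ of every component $w^i$, so that $\Pi(\tau_bw)=\Pi(w)+\frac M2e_b$. Set
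$$A_b=\{w:\Pi(w)_b\in\{0,\dots,M/4-1\}\}.$$
Then $|A_b|=|W|/4$ and $\operatorname{dist}(A_b,\tau_bA_b)^2\ge M/(4\sqrt K)\ge1$. This proves (i).

**Step 3: concentration on fibers.** Rescale $F$ so that $DK^{-1/4}=1$. Fix a fiber $\{w:\Pi(w)=g\}$. It is a product of $N$ identical sets. If two of its points differ in at most $N/H$ components, they are within $K^{-1/4}$, so their images are within $1$. The image of the whole fiber has diameter at most $\sqrt H\le H$.

Cover this image by at most $(3H)^p$ unit balls. One ball, with center $y$, has a preimage $S$ of probability at least $(3H)^{-p}$ in the fiber. Let $\phi$ be the Hamming distance to $S$, counted in components, and let $\mu=\mathbb E\phi$. McDiarmid's inequality gives
$$\Pr(S)\Pr(\phi\ge t)\le e^{-2\mu^2/N}e^{-2(t-\mu)_+^2/N}\le e^{-t^2/N}.$$
With $t=N/H$ we obtain
$$\Pr(\phi\ge N/H)\le(3He^{-3H})^p\le H^{-2}.$$
Outside this event $|F-y|\le2$, and everywhere on the fiber $|F-y|\le2H$. So $\mathbb E|F-y|^2\le8$ on the fiber. Let $\bar F(g)$ be the mean of $F$ on the fiber over $g$. Since the mean minimizes the squared deviation,
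$$\|F(w)-\bar F(\Pi(w))\|_2\le\sqrt8.$$

**Step 4: conclusion.** Adding $1$ to coordinate $j$ of every component maps the fiber over $g$ bijectively onto the fiber over $g+\zeta^j$. It moves each point by $K^{-1/4}$. Hence $|\bar F(g+\zeta^j)-\bar F(g)|\le1$. By (6) and the triangle inequality,
$$\|F(\tau_bw)-F(w)\|_2\le\sqrt8+\sqrt{128}+\sqrt8<17.$$
This proves (ii).

If $F$ passes the test, then $|F(\tau_bw)-F(w)|\ge1/2$ for all $w\in A_b$. The left side of (ii) is then at least $1/4$, so $D\ge K^{1/4}/68$. ∎

## E. Proof of Lemma 5.4

**Step 1: the test.** Let $m=\lceil8\log_2(400\sqrt L)\rceil\ge64$ and $K=2^m$. Then $K^{1/8}\ge400\sqrt L$ and $K\lesssim L^4$. Take $W,\tau_b,A_b$ from Lemma 5.3, indexed by $b\in\{0,1\}^m$. For $1\le\ell\le L$ put
$$s_\ell=2^{\ell-1},\qquad t_\ell=8ms_\ell,\qquad T=2t_L.$$
Realize $\mathbb Z_T$ as a regular polygon with unit sides. Vertices at cyclic distance $j$ are at Euclidean distance at least $j/2$. Let $V$ be the Euclidean product
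$$V=\mathbb Z_T^m\times s_1W\times\dots\times s_LW.$$
Its complexity is at most $p(2L)^{O(1)}$. We write its points as $(u,w)$ with $w=(w_1,\dots,w_L)\in W^L$. Define
$$a_\ell(u)=\big(\lfloor u_i/t_\ell\rfloor\bmod2\big)_{i\le m},\qquad B_\ell=\{(u,w):w_\ell\in A_{a_\ell(u)}\}.$$
The address $a_\ell(u)$ is well defined because $2t_\ell$ divides $T$. The test has sets $B_\ell$ and radii $s_\ell$.

Let $F$ be $D$-Lipschitz and pass the test. We may assume $D\le\sqrt L$. In Steps 2 and 3 we fix $\ell$ and drop it from $s_\ell,t_\ell,a_\ell$. Let $\tau_b$ act on $w_\ell$ only, and write $\nabla_bF(u,w)=F(u,\tau_bw)-F(u,w)$.

**Step 2: the addressed shift is detected, but a random shift is not.** Call $u$ *good* if $2s\le(u_i\bmod t)<t-2s$ for all $i$. This has probability $(1-\frac1{2m})^m\ge\frac12$.

Suppose that $u$ is good and $w_\ell\in A_{a(u)}$, so that $(u,w)\in B_\ell$. We claim that $(u,\tau_{a(u)}w)$ is at distance at least $s$ from every $(u',w')\in B_\ell$.

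- If $a(u')\ne a(u)$, some $u'_i$ is at cyclic distance at least $2s$ from $u_i$.
- If $a(u')=a(u)$, then $w'_\ell\in A_{a(u)}$ and Lemma 5.3(i) applies.

The supposition has probability at least $1/8$. Since $F$ passes the test,
$$\|\nabla_{a(u)}F(u,w)\|_2\ge s/\sqrt{32}.\tag{7}$$
On the other hand, apply Lemma 5.3(ii) with all variables except $w_\ell$ fixed, and average. For an independent $b$ this gives
$$\|\nabla_bF(u,w)\|_2\le17DsK^{-1/4}.\tag{8}$$

**Step 3: $F$ has large second differences at scale $t$.** For $\omega\in\{0,1\}^m$ let $G(u,\omega,w)=F(u+t\omega,w)$. The point $u+t\omega$ is uniform, and its address is $a(u)\oplus\omega$. Expand $G$ in the Walsh basis in $\omega$, and write $G=G^-+G^+$, where $G^-$ contains the terms of degree at most $m/32$.

There are at most $(32e)^{m/32}\le K^{1/4}$ such terms. The operator $\nabla_b$ commutes with this decomposition. By Cauchy–Schwarz and Parseval, for all fixed $b,u,w$,
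$$|\nabla_bG^-(u,a(u)\oplus b,w)|^2\le K^{1/4}\,\mathbb E_\omega|\nabla_bG(u,\omega,w)|^2.$$
Average over $b,u,w$, substitute $\omega=a(u)\oplus b$ on the left, and use (8):
$$\|\nabla_{a(u)\oplus\omega}G^-(u,\omega,w)\|_2\le17DsK^{-1/8}\le\frac{17s}{400}.$$
Each $\tau_b$ is a permutation, so the same norm with $G^+$ in place of $G^-$ is at most $2\|G^+\|_2$. With $G$ in place of $G^-$ it is at least $s/\sqrt{32}$, by (7). Therefore $\|G^+\|_2\ge s/15$.

Put $\partial_i^tF(u,w)=F(u+te_i,w)-F(u,w)$. For $i\ne j$, the Walsh coefficients of $G$ satisfy
$$\|\partial_i^t\partial_j^tF\|_2^2=16\,\mathbb E_{u,w}\sum_{S\supset\{i,j\}}|\hat G(u,S,w)|^2.$$
Since $m\ge64$, a set with $|S|>m/32$ contains at least a fraction $1/2048$ of the pairs $i\ne j$. Thus
$$\mathbb E_{i\ne j}\|\partial_i^t\partial_j^tF\|_2^2\ge\frac{\|G^+\|_2^2}{128}\gtrsim\frac{t^2}{m^2}.\tag{9}$$

**Step 4: summing over scales.** Fix $i\neq j$ and a frequency $\xi\in\mathbb Z_T^m$. Let $\theta$ be the larger of $|e^{2\pi\mathrm i\xi_i/T}-1|$ and $|e^{2\pi\mathrm i\xi_j/T}-1|$. The multipliers of $\partial_i^t$ and $\partial_j^t$ have modulus at most $\min\{t\theta,2\}$. The $t_\ell$ double at each step, so splitting the sum at $t=2/\theta$ gives
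$$\sum_\ell t_\ell^{-2}\min\{t_\ell\theta,2\}^4\le\tfrac{16}3\theta^2+\tfrac{16}3\theta^2\le11\theta^2.$$
This is also true when $\theta=0$. Parseval's identity in $u$ now yields
$$\sum_{\ell=1}^Lt_\ell^{-2}\|\partial_i^{t_\ell}\partial_j^{t_\ell}F\|_2^2\le11\big(\|\partial_i^1F\|_2^2+\|\partial_j^1F\|_2^2\big)\le22D^2.\tag{10}$$
Average (10) over $i\ne j$ and apply (9) at each scale. This gives $L/m^2\lesssim D^2$. Since $m\lesssim\ln(2L)$, the lemma follows. ∎

## F. Proof of Theorem 5.5

We prove the following statement about arbitrary nonempty sets $S_1,\dots,S_k$ in a Euclidean space.

**Claim.** *There is a $D$-Lipschitz map $f$ into $\mathbb R^p$, with $D$ and $p$ as in the theorem, such that*
$$|f(x)-f(y)|\ge\min\{\operatorname{dist}(x,S_c),\Delta\}\quad\text{whenever }y\in S_c\text{ and }\operatorname{dist}(x,S_c)\ge1.$$

The theorem follows by applying the Claim to the sets of Lemma 5.1, with $Z_c=f(S_c)$. The Lipschitz property gives (1), and the displayed inequality gives (2).

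The map $x\mapsto(\operatorname{dist}(x,S_c))_c$ satisfies the Claim with $D=\sqrt k$ and $p=k$. This also settles the case $L=k$. From now on assume $L<k$, so that $2^{L-1}\le\Delta<2^L$, and let $\lambda=\sqrt{L/k}\le1$.

**Step 1: smoothing at unit scale.** Let $\varphi=\min\{\operatorname{dist}(\cdot,S_c),1\}$ and $r=1/12$. The regularization $\varphi_r$ of Appendix A is $1$-Lipschitz, being a sup-inf of translates of $\varphi$ plus constants. Choosing $z=x$ shows $\varphi_r\ge\varphi-r$, and choosing $y=x$ shows $\varphi_r\le\varphi$. Mollifying at radius $r$ gives a smooth function $\tilde\varphi$ with
$$|\tilde\varphi-\varphi|\le1/6,\qquad|\nabla\tilde\varphi|\le1,\qquad\|\nabla^2\tilde\varphi\|_{\rm op}\le12.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put $g_c=\chi\circ\tilde\varphi$. Its gradient and Hessian have norm at most an absolute constant $\gamma$. Moreover, $g_c=0$ where $\operatorname{dist}(\cdot,S_c)<1/6$, and $g_c=1$ where $\operatorname{dist}(\cdot,S_c)>5/6$. Define $\Phi$ by (5).

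**Step 2: separation.** Let $y\in S_c$ and $\operatorname{dist}(x,S_c)\ge1$. The gradient of $g_c$ vanishes at both points. The $c$-th marginals of the two Gaussians are therefore $\mathcal N(0,1)$ and $\mathcal N(1,1)$. By Cauchy–Schwarz in the other coordinates, $\langle\Phi(x),\Phi(y)\rangle$ is at most the corresponding inner product for these marginals, which is $e^{-1/8}$. Hence
$$\|\Phi(x)-\Phi(y)\|\ge\sqrt{2-2e^{-1/8}}>0.48.$$

**Step 3: compression.** Let $\mathcal G$ consist of the square roots of Gaussian densities with $\mu\in[0,1]^k$, $\Sigma\succeq I$, and all entries of $\Sigma$ at most $1+\gamma^2$ in absolute value. It contains the image of $\Phi$.

The parameter set is convex, has dimension at most $2k^2$, and has diameter $O(k)$ in the norm $(|\mu|^2+\|\Sigma\|_F^2)^{1/2}$. By $(*)$, the parametrization of $\mathcal G$ is $1$-Lipschitz. So $\mathcal G$ has a $0.02$-net $E$ with $\ln|E|\lesssim k^2\ln(2k)$.

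Apply the Johnson–Lindenstrauss lemma to $E$ and extend by Kirszbraun's theorem. This gives a $2$-Lipschitz map $\psi:L_2(\mathbb R^k)\to\mathbb R^{O(k^2\ln2k)}$. Passing to nearest net points shows that
$$|\psi(a)-\psi(b)|\ge\|a-b\|-0.12\qquad(a,b\in\mathcal G).$$
The pairs in Step 2 are thus separated by at least $1/3$ under $\psi\circ\Phi$.

**Step 4: combining scales.** For $t\in\{1,2,\dots,2^{L-1}\}$ let $\Phi_t$ be the map built from the sets $S_c/t$. Define
$$\Theta(x)=\big(t\,\Phi_t(x/t)\big)_t,\qquad f(x)=6\,\big(t\,\psi(\Phi_t(x/t))\big)_t.$$
The dimension of $f$ is $O(k^2L\ln2k)$.

At a point $x$, class $c$ has a nonzero Hessian at scale $t$ only if $t/6\le\operatorname{dist}(x,S_c)\le5t/6$. For each $c$ this holds for at most three values of $t$. By Lemma 5.2, for every unit vector $v$,
$$\|\partial_v\Theta(x)\|^2\le\frac L{4\lambda}+\frac32\gamma^2\lambda k\lesssim\sqrt{kL}.$$
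Consequently $\operatorname{Lip}(f)\le12\operatorname{Lip}(\Theta)\lesssim(kL)^{1/4}$.

Finally, let $y\in S_c$ and $\operatorname{dist}(x,S_c)\ge1$. One of the scales satisfies $t\le\min\{\operatorname{dist}(x,S_c),\Delta\}<2t$. Its block of coordinates gives $|f(x)-f(y)|\ge6t/3=2t$. This proves the Claim. ∎

## G. Proof of Theorem 5.6

For small enough $\alpha$, the hypothesis implies $k\ge4$ and $D\le\sqrt k$. Consider the test of Lemma 5.3 with $K=k-3\ge k/4$, and the test of Lemma 5.4 with $\min\{L,k-3\}\ge L/4$ sets. Choose the one with the larger lower bound. If $\alpha$ is small enough, no $12D$-Lipschitz map into $\mathbb R^p$ passes it.

After repeating sets if necessary, this test has sets $B_1,\dots,B_{k-3}\subset V$. Its radii lie in $[1,\Delta]$, and its complexity is at most some $\Lambda\le p(2k)^{O(1)}$.

**Step 1: the dataset.** Put $\eta=e^{-\Lambda}/(6\sqrt k)$. For all distinct $x,y\in V$, divide the segment between them into $\lceil|x-y|/\eta\rceil\le2|x-y|/\eta$ equal parts. Let $V'$ consist of $V$ and all division points.

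Append the coordinate blocks $\mathbb R^{V'}\oplus\mathbb R^{V'}\oplus\mathbb R^{k-3}$, and define
$$\begin{aligned}
P_z&=(z,\,2\eta e_z,\,0,\,0),&&z\in V',\\
Q_z&=(z,\,0,\,2\eta e_z,\,0),&&z\in V',\\
R_{z,z'}&=(z,\,\eta e_z,\,\eta e_{z'},\,0),&&z,z'\in V',\ |z-z'|\le\eta,\\
Y_{z,c}&=(z,\,\eta e_z,\,0,\,\eta e_c),&&z\in B_c,\ c\le k-3.
\end{aligned}$$
The $P$, $Q$ and $R$ points form three classes, and for each $c$ the points $Y_{z,c}$ form one more. The total number $n$ of points satisfies $\ln n\lesssim\Lambda+\ln k$. Thus $\ln n\le p(2k)^\beta$ for an absolute $\beta$.

The added coordinates determine the following nearest neighbors:

- The nearest $P$ point to $R_{z,z'}$ is $P_z$, at distance $\sqrt2\eta$.
- The nearest $Q$ point to $R_{z,z'}$ is $Q_{z'}$, at distance at most $\sqrt3\eta$. The distance is $\sqrt2\eta$ if $z=z'$.
- The nearest $P$ point to $Y_{z,c}$ is $P_z$, at distance $\sqrt2\eta$.

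In each case every other candidate is at distance at least $\sqrt6\eta$.

**Step 2: a common consequence of the two problems.** Let (4′) denote (4) with its right side reduced by $1/4$. A solution of Problem 3.2 satisfies (3) and (4′).

So does a solution of Problem 3.1 with $h\le1/(16k\ln n)$. Indeed, (3) follows from the Lipschitz condition. For $y\in C_c$ we have $\rho_c(y)\le\sqrt{h\ln n}\le1/(4\sqrt k)$, so (1) gives $\operatorname{dist}(f(y),Z_c)\le1/4$. Since $\rho_c(x)\ge\operatorname{dist}(x,C_c)$, condition (2) and the triangle inequality give (4′).

**Step 3: the contradiction.** Suppose $f$ maps into $\mathbb R^p$ and satisfies (3) and (4′). Put $F(z)=f(P_z)$. For $|z-z'|\le\eta$, apply (3) along the path
$$P_z,\quad R_{z,z'},\quad Q_{z'},\quad R_{z',z'},\quad P_{z'}.$$
This gives $|F(z)-F(z')|\le(3\sqrt2+\sqrt3)D\eta\le6D\eta$. Summing along the divided segments shows that $F$ is $12D$-Lipschitz on $V$.

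Now let $y\in B_c$ and $x\in V$ with $\operatorname{dist}(x,B_c)\ge s_c$. The point $P_x$ is at distance at least $s_c$ from the class of $Y_{y,c}$. By (4′) and (3),
$$|F(x)-F(y)|\ge|f(P_x)-f(Y_{y,c})|-|f(Y_{y,c})-f(P_y)|\ge s_c-\tfrac14-\sqrt2D\eta\ge\frac{s_c}2.$$
So $F$ passes the test, contrary to the choice of the test. ∎

## H. Proof of Theorem 5.8

Consider the nonempty sets among $S_{c,j}=\{g_c\le j\varepsilon\}$, for $0\le j\le1/\varepsilon$. There are at most $2k/\varepsilon$ of them. Apply the Claim of Appendix F to these sets, with $\varepsilon$ as the unit of length and $\Delta=1/\varepsilon$. We obtain a map $f$ with the stated dimension and Lipschitz constant such that
$$\operatorname{dist}(f(x),f(S_{c,j}))\ge\min\{\operatorname{dist}(x,S_{c,j}),1\}\quad\text{if }\operatorname{dist}(x,S_{c,j})\ge\varepsilon.$$
Define the $1$-Lipschitz functions
$$\vartheta_c(z)=\min_j\big\{j\varepsilon+\operatorname{dist}(z,f(S_{c,j}))\big\}.$$

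Taking $j=\lceil g_c(x)/\varepsilon\rceil$ shows that $\vartheta_c(f(x))\le g_c(x)+\varepsilon$. For the reverse inequality, a term with $j\varepsilon\ge g_c(x)-\varepsilon$ is at least $g_c(x)-\varepsilon$. For any other term, $\operatorname{dist}(x,S_{c,j})\ge g_c(x)-j\varepsilon\in(\varepsilon,1]$, so the term is at least $g_c(x)$.

For the converse, let $\nu_b$ be uniform on the set $A_b$ of Lemma 5.3, with $K=k$. If $y\in A_b$ and $\operatorname{dist}(x,A_b)\ge1$, then $g_b(x)-g_b(y)=1$. Error at most $1/4$ forces $|f(x)-f(y)|\ge1/2$. So $f$ passes the test of that lemma, and $\operatorname{Lip}(f)\ge k^{1/4}/68$. ∎

## I. Limitation

Corollary 5.7 leaves a factor $\log k$ for unrestricted range and a polynomial gap for intermediate ranges. At $L\approx\sqrt k$, for example, the bounds are $k^{1/4}$ and $k^{3/8}$.

The lower bounds are worst-case statements at small bandwidth. They do not exclude better results for structured data, for a fixed positive bandwidth, or for additive error in $\sigma$.

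Some stability condition, such as (3), is also needed for the lower bounds. Suppose all nonzero point-to-class distances lie in $[1,\Delta]$ with $\Delta<\infty$. Give each point a type, consisting of its class and these distances rounded down to powers of $1+\varepsilon$. For each set of occurring types, Dickson's lemma leaves only finitely many minimal vectors of type counts. Every such dataset therefore maps onto one of finitely many fixed datasets by a type-preserving surjection. This matches the *values* of all point-to-class distances within $1+\varepsilon$, in a dimension depending only on $k,\Delta,\varepsilon$. Such a map is a lookup table with no control over which points remain neighbors, and Theorem 5.6 shows that in general it must separate some of them.
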